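# A Truthful-in-Expectation Crowdsourcing Mechanism with Exact Accuracy Assurance and Logarithmic Regret on Regular Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester must label $T$ i.i.d. tasks, each with error probability at most $\alpha$, by hiring workers with unknown qualities and private costs. True labels are revealed afterwards, and the whole pool beats the target by a known margin. A fully informed requester would in general randomize between two sets of workers. Mechanisms that settle on one safe set then lose an amount linear in $T$, and their accuracy guarantees hold only outside a failure event.

We give a mechanism with no failure event: on every task, and conditional on every record of past errors, the error probability is at most $\alpha$. The mechanism is truthful in expectation and ex-post individually rational. Its regret against the best randomized policy is $\tilde O(\sqrt T)$ always, and $O(\log T)$ whenever the optimal policy is unique and nondegenerate. Workers may be correlated, at a price polynomial in the number of allowed sets.

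On an explicit class of instances, we show that the logarithmic rate is optimal. On these instances, any algorithm that certifies its hiring rule in each round with confidence $1-1/T$ has regret $\Omega(\sqrt T)$. Our accuracy guarantee avoids confidence bounds. It comes from a private queue of error tokens and a transient form of Burke's theorem.

## 1 Introduction

Consider a firm that answers a stream of yes-or-no questions by consulting outside experts. It promises each client an error probability of at most $\alpha$. It does not know how good the experts are, and only the experts know their costs. How cheaply can it keep the promise?

Jain, Gujar, Bhat, Zoeter and Narahari [1] formulated this question as the *Assured Accuracy Bandit* problem. Their mechanism hires everybody until confidence bounds certify a cheapest safe set, and then keeps that set. The promise fails with a small probability $\mu$. The regret is logarithmic, provided that no set has an error rate close to $\alpha$.

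However, the cheapest safe set is usually not the cheapest way to keep the promise. A random choice between an accurate set and a cheap one can cost much less, and the saving accrues on every task. Learning this mixture appears to be expensive. Its error rate is exactly $\alpha$, and $t$ observations locate that boundary only to within $t^{-1/2}$. An algorithm that certifies its mixture must keep this distance from the boundary, and so pays $\sqrt T$ in total.

We show that the promise can be kept without a certificate. Let $E_t$ indicate an error on task $t$. We require

$$\Pr(E_t=1\mid E_1,\dots,E_{t-1})\le\alpha\quad\text{almost surely, for every }t. \tag{A}$$

Under (A), the errors can be coupled to lie below independent Bernoulli($\alpha$) trials. Those trials are the errors of the fully informed mixture. Hence no client or group of clients, under any increasing loss function of the errors, is worse off in expectation because the firm is learning.

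To meet (A), the firm privately receives a token with probability $\alpha$ on each task and spends one on each error. The token balance decides who is hired. This creates a problem for incentives. A worker's load is now set by a feedback loop and is unknown when the bids are compared, so minimizing estimated cost need not give a monotone allocation. We resolve this by arranging that the decision to start the final loop changes a worker's load by more than the uncertainty in that load.

### 1.1 Contributions

Throughout, tasks are i.i.d., true labels are revealed, $T$ is known, and the whole pool has error at most $\alpha-\gamma$ for a known $\gamma>0$. Regret is measured against the best randomized policy. An instance is *regular* if that policy is unique and nondegenerate, which holds for almost all targets and costs.

- On regular instances satisfying explicit conditions, certification with failure probability $o(T^{-1/2})$ forces regret $\Omega(\sqrt T)$. Under (A), algorithms that learn consistently have regret $\Omega(\log T)$ (Theorem 3.1).

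**Non Strategic Version**

- The token rule satisfies (A) however sets are assigned to positive balances (Theorem 4.1).
- The algorithm TL-NS satisfies (A). Its regret is $\tilde O(\sqrt T)$ with no separation assumption, and $O(\log T)$ on regular instances (Theorem 4.2).

**Strategic Version**

- Our main result is the mechanism TL-S. It satisfies (A), has the same two rates in $T$, is exactly truthful in expectation, and is ex-post individually rational (Theorem 5.2).

There are two differences from [1] in the other direction. Condition (A) conditions on the error record, not on the firm's private data or hiring decisions. Truthfulness is in expectation over the workers' answers, whereas in [1] it holds for each realization of them.

**Organization.** Section 2 reviews earlier work. Section 3 gives the model and the lower bounds. Sections 4 and 5 treat known and private costs. Section 6 gives an example, and Section 7 lists open questions.

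## 2 Related Work

**Learning in Crowdsourcing.** Ho, Jabbari and Vaughan [2] assign tasks under an accuracy requirement with known costs. The framework of [1] adds private costs and general error functions. Deva, Abhishek and Gujar [3] study a constraint on average quality. These works meet their constraints by estimating qualities.

**MAB Algorithms.** Pacchiano et al. [4] satisfy a constraint in every round with high probability, with regret $\tilde O(\sqrt T)$ against randomized policies. Gangrade, Chen and Saligrama [5] show that either regret or violation is $\Omega(\sqrt T)$ even on well-separated instances. Theorem 3.1(a) adapts their argument. Logarithmic regret is known against the best safe arm when some unsafe plays are allowed [6]. It is also known when the constraint concerns only total consumption [7, 8], where the mixture is steered by the remaining budget. Those guarantees do not apply to each task.

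**Conformal Prediction and Queues.** Condition (A) is a one-sided form of the validity that Vovk [9] proved for conformal predictors with full feedback. With partial feedback, Ge, Bastani and Bastani [10] obtain coverage with high probability and regret $\tilde O(\sqrt T)$. Gibbs and Candès [11] control the long-run error rate by feedback. Gollapudi et al. [12] combine such control with sublinear cost regret. Our token rule is the update of [11] with the constant $\alpha$ replaced by a private coin. Its analysis is motivated by the output theorem for stationary birth–death queues [13, 14, 15]. We prove the transient, conditional statement that we need.

**MAB Mechanisms.** Deterministic truthful pay-per-click mechanisms have regret of order $T^{2/3}$ [16, 17]. Babaioff, Kleinberg and Slivkins [18] turn any monotone allocation rule into a randomized truthful mechanism, and we use their payments. We also use the idea of Nissim, Smorodinsky and Tennenholtz [19] of removing a tiny incentive error with a strictly truthful component.

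## 3 The Model

The workers are $\mathcal N=\{1,\dots,n\}$. Worker $i$ has cost $c_i\in[0,1]$ per task, and $C(S)=\sum_{i\in S}c_i$. We are given a family $\mathcal F$ of subsets of $\mathcal N$, possibly all of them, each with a fixed aggregation rule. It contains $\mathcal N$ and the empty set, which guesses at random.

On task $t$ the requester chooses $S_t\in\mathcal F$, hires a set $S_t^+\supseteq S_t$, and outputs the label aggregated from $S_t$. The true label is then revealed. Tasks, together with the workers' answers, are i.i.d.

### 3.1 Error Probability Function

The set $S$ errs with probability $f_S=f_S(q)$, where $q\in[0,1]^d$ is unknown. The function $f_S:[0,1]^d\to[0,1]$ is known and depends only on a set $J(S)$ of coordinates. It is $H$-Lipschitz in the maximum norm, with $H\ge1$.

Each task carries variables $Y_j\in[0,1]$ with means $q_j$. The requester sees $Y_j$ whenever it hires all of some $S\in\mathcal F$ with $j\in J(S)$. Every coordinate belongs to some $J(S)$. Monotonicity of $f_S$ is not needed.

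**Example 3.1 (Independent workers).** This is the model of [1]. Worker $i$ is right with probability $q_i$, independently of the others and of the label. Aggregation treats the two labels symmetrically. Then $f_S$ is multilinear, and we may take $d=H=n$ and $J(S)=S$.

**Example 3.2 (Arbitrarily correlated workers).** Take one coordinate for each set, and let $Y_S$ indicate that $S$ errs. Then $d=|\mathcal F|$ and $H=1$.

### 3.2 Assurance and Regret

An instance is *admissible* if $f_{\mathcal N}\le\alpha-\gamma$, where $0<\gamma\le\alpha<1$ are known. All instances below are admissible.

**Definition 3.1 (Assured).** An algorithm is *assured* if (A) holds on every admissible instance.

For a distribution $p$ on $\mathcal F$, write $x_i(p)=\Pr_{S\sim p}(i\in S)$, $C(p)=c\cdot x(p)$ and $f(p)=\sum_Sp_Sf_S$. The benchmark and the regret are

$$\mathrm{OPT}=\min\{C(p):f(p)\le\alpha\},\qquad \mathcal R=\mathbb E\sum_{t=1}^TC(S_t^+)-T\cdot\mathrm{OPT}.$$

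This is at least the regret against the best fixed safe set.

Fix a basic optimal solution $p^*$. Either it is one set $a$ with $f_a\le\alpha$, or it mixes two sets with $f_a<\alpha<f_b$ and $f(p^*)=\alpha$. Let $\lambda\ge0$ be an optimal dual multiplier. The reduced costs $r_S=C(S)+\lambda(f_S-\alpha)-\mathrm{OPT}$ are nonnegative and vanish on the support of $p^*$. For every $p$,

$$C(p)=\mathrm{OPT}+\sum_Sp_Sr_S+\lambda(\alpha-f(p)). \tag{1}$$

Admissibility and $r_{\mathcal N}\ge0$ give $\lambda\le n/\gamma$ and $r_{\mathcal N}\le n$.

**Definition 3.2 (Regular).** An instance is *regular* if the optimum is unique and $u=\min_{S\in\operatorname{supp}p^*}|f_S-\alpha|$ is positive. Its *gap* is

$$\Gamma=u\cdot\min\Big\{1,\ \lambda,\ \min_{S\notin\operatorname{supp}p^*}r_S\Big\}.$$

When $p^*$ is one set, $\lambda=0$ and it is omitted from the minimum. Uniqueness gives $\Gamma>0$.

Regularity is generic. Exclude the finitely many values $\alpha=(f_S+f_{S'})/2$, allowing $S=S'$. Then distinct basic solutions have distinct vectors $x$, so almost every $c$ gives a regular instance.

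### 3.3 Lower Bounds on the Regret

Let $p_t$ be the conditional law of $S_t$ given all sets and labels observed before task $t$. An algorithm is *$\mu$-certifying* if $\Pr(f(p_t)>\alpha)\le\mu$ for every $t$ on every admissible instance. This is the type of guarantee sought in [1, 4].

**Theorem 3.1.** *Consider independent workers and a regular instance with $q\in(0,1)^n$, $f_{\mathcal N}<\alpha-\gamma$, and an optimum that mixes two sets $a,b$.*

*(a) If $\sum_Sp^*_S\nabla f_S(q)\ne0$, every $\mu$-certifying algorithm with $\mu=o(T^{-1/2})$ has $\mathcal R=\Omega(\sqrt T)$ at $q$.*

*(b) Suppose that changing the quality of one worker $i\notin a\cup b$ with $c_i>0$ gives a regular instance $q'\in(0,1)^n$ with $\mathrm{OPT}'<\mathrm{OPT}$. Every assured algorithm with regret $T^{o(1)}$ at $q'$ has $\mathcal R=\Omega(\log T)$ at $q$.*

**Proof.** Primes denote quantities at $q'$.

(a) Obtain $q'$ by moving $q$ a distance $\eta/\sqrt T$ along the stated gradient. For a small constant $\eta$, Pinsker's inequality puts the two laws of the $T$ tasks within total variation $1/2$. For large $T$, the instance $q'$ is admissible and has the same optimal support. Applying (1) at $q'$ to $p^*$ gives

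$$\mathrm{OPT}'=\mathrm{OPT}+\lambda'(f'(p^*)-\alpha)\ge\mathrm{OPT}+\eta_1/\sqrt T$$

for a constant $\eta_1>0$.

The law $p_t$ is the same function of the history on both instances. So at $q$ it costs at least $\mathrm{OPT}'$ with probability at least $1/2-\mu$. It costs less than $\mathrm{OPT}$ with probability at most $\mu$. Hence $\mathcal R\ge(1/2-\mu)\eta_1\sqrt T-n\mu T$.

(b) Put

$$\varrho_t=C(S_t^+)+\lambda(f_{S_t}-\alpha)-\mathrm{OPT},\qquad U=\sum_t\big(\alpha-\Pr(E_t=1\mid E_1,\dots,E_{t-1})\big).$$

Both are nonnegative, and $\mathcal R=\mathbb E[\sum_t\varrho_t+\lambda U]$. Let $N_i$ count the tasks on which $i$ is hired. On those tasks $\varrho_t$ is at least a positive constant, so $\mathcal R=\Omega(\mathbb EN_i)$.

Now work at $q'$. On a task without $i$ we have $f'_{S_t}=f_{S_t}$, and therefore

$$\varrho'_t+(\lambda'-\lambda)(\alpha-f'_{S_t})\ge\mathrm{OPT}-\mathrm{OPT}'=:4\eta .$$

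On other tasks the left side is at least $-\lambda-n$. For a small constant $\beta>0$, its sum is thus at least $2\eta T$ whenever $N_i\le\beta T$.

The difference $\sum_t(\alpha-f'_{S_t})-U'$ is a sum of two martingales with bounded increments, as one sees by adding and subtracting $\sum_tE_t$. By Azuma's inequality, outside an event of probability $e^{-\Omega(T)}$, the event $N_i\le\beta T$ implies $\sum_t\varrho'_t+\lambda'U'\ge\eta T$. Markov's inequality gives $\Pr'(N_i\le\beta T)\le T^{-1+o(1)}$.

If $\mathcal R\le\log T$ at $q$, the same event has probability $1-o(1)$ there. The usual change of measure [20] then gives $\mathbb EN_i\cdot\mathrm{kl}(q_i,q_i')\ge(1-o(1))\ln T$. ∎

## 4 Non Strategic Version

In this section the costs are known.

### 4.1 The Token Ladder

**Definition 4.1 (Ladder).** A *ladder* assigns a distribution on $\mathcal F$ to each level $z\in\mathbb Z$, with $\mathcal N$ at every level $z\le0$. It starts at level $-z$ with probability $\gamma(1-\gamma)^z$, for $z\ge0$. At level $Z_t$ it draws $S_t$ from that level's distribution and moves to

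$$Z_{t+1}=Z_t+X_t-E_t,$$

where the tokens $X_t$ are independent private Bernoulli($\alpha$) variables.

**Theorem 4.1.** *On an admissible instance, every ladder satisfies (A).*

**Proof.** Let $\varphi_z$ be the error probability at level $z$. For a finite measure $\nu$ on $\mathbb Z$, define the net upward flow

$$\Phi_z(\nu)=\alpha(1-\varphi_z)\nu(z)-(1-\alpha)\varphi_{z+1}\nu(z+1).$$

If $\nu$ is a probability measure, then $\sum_z\Phi_z(\nu)=\alpha-\sum_z\nu(z)\varphi_z$. So it suffices to show that the law of $Z_t$ given the error record has all flows nonnegative.

Consider the initial law. For $z\ge0$ we have $\nu(z+1)=0$, so $\Phi_z\ge0$. For $z<0$,

$$\Phi_z=\nu(z+1)\big[\alpha(1-\gamma)(1-f_{\mathcal N})-(1-\alpha)f_{\mathcal N}\big]\ge0,$$

because $\alpha(1-\gamma)\ge f_{\mathcal N}$ and $1-f_{\mathcal N}\ge1-\alpha$.

Suppose that the current conditional law $\nu$ has flows $\Phi_z\ge0$. Let $\nu^e(z)$ be the conditional probability that $E_t=e$ and $Z_{t+1}=z$. Then

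$$\nu^1(z)=\alpha\varphi_z\nu(z)+(1-\alpha)\varphi_{z+1}\nu(z+1)=\alpha\nu(z)-\Phi_z,$$

$$\nu^0(z)=(1-\alpha)(1-\varphi_z)\nu(z)+\alpha(1-\varphi_{z-1})\nu(z-1)=(1-\alpha)\nu(z)+\Phi_{z-1}.$$

Substituting into the definition of the flow gives

$$\Phi_z(\nu^1)=\alpha\varphi_z\Phi_z+(1-\alpha)\varphi_{z+1}\Phi_{z+1}\ge0,$$

$$\Phi_z(\nu^0)=(1-\alpha)(1-\varphi_{z+1})\Phi_z+\alpha(1-\varphi_z)\Phi_{z-1}\ge0.$$

Normalizing preserves these signs, which completes the induction. ∎

We next bound the cost of a ladder. Throughout, $\delta=(\gamma/(2nT))^{10}$ and $\Lambda=\ln(1/\delta)$. For $0<\varepsilon\le\gamma$, put

$$D=\lceil\Lambda/\varepsilon\rceil,\qquad Q=\lceil8\Lambda/(\gamma\varepsilon)\rceil .$$

Let $\mathrm{Lad}(a,b,\varepsilon)$ be the ladder with $a$ at levels $1,\dots,D$ and $b$ above them.

**Lemma 4.1.** *Suppose $f(a)\le\alpha-\varepsilon$, and either $b=a$ or $f(b)\ge\alpha+\varepsilon$. Run $\mathrm{Lad}(a,b,\varepsilon)$ for $M\le T$ tasks.*

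1. *With probability at least $1-5T\delta$, at most $Q$ tasks occur at levels $\le0$.*
2. *Let $a,b$ be sets. Let $p$ be their mixture with $f(p)=\alpha$, or $p=a$ if $b=a$. The expected load of worker $i$ is within $5Q/(f_b-f_a)$ of $Mx_i(p)$, or within $2Q$ if $b=a$. If $p$ is optimal, the regret is at most $3nQ$.*

**Proof.** Where $a$ is used, the ratio of the downward to the upward probability is at most $1-\varepsilon$. Where $b\ne a$ is used, the reverse ratio is at most $1-\varepsilon$. The gambler's ruin formula gives three bounds.

- From level 1, the walk hits 0 before $D+1$ with probability at most $1-\varepsilon$.
- From level $D$, it does so with probability at most $(1-\varepsilon)^D\le\delta$.
- If $b\ne a$, then from level $D+1$ it hits $2D+1$ before $D$ with probability at most $\delta$.

Hence, except with probability $(2T+2)\delta$, we have $-Z_1\le\Lambda/\varepsilon$, there are at most $\Lambda/\varepsilon$ steps from 1 to 0, and, if $b\ne a$, the level never exceeds $2D$.

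On this event, the increments made at levels $\le0$ never sum to more than $1+2\Lambda/\varepsilon<\gamma Q/2$. These increments can be read from an i.i.d. sequence in $[-1,1]$ with mean at least $\gamma$. By Hoeffding's inequality, its first $Q$ terms sum to less than $\gamma Q/2$ with probability at most $e^{-\gamma^2Q/8}\le\delta$. This proves part 1.

Let $n_0,n_a,n_b$ be the expected numbers of tasks in the three ranges of levels. Then $n_0\le Q+1$. If $b=a$, part 2 follows at once.

Let $b\ne a$ and $W=Z_{M+1}-Z_1$. With probability at least $1-5T\delta$ we have $-Q\le W\le2D+\Lambda/\varepsilon\le\gamma Q-1$. Always $|W|\le T$. So $-Q-1\le\mathbb EW\le\gamma Q$. Also

$$\mathbb EW=\mathbb E\sum_t(\alpha-f_{S_t})=n_0(\alpha-f_{\mathcal N})+(f_b-f_a)\big[p_b(n_a+n_b)-n_b\big].$$

The bracket is therefore at most $3Q/(f_b-f_a)$ in absolute value. Adding $n_0$ gives the load bound. If $p$ is optimal, (1) shows that the regret is $r_{\mathcal N}n_0+\lambda\mathbb EW\le3nQ$. ∎

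### 4.2 TL-NS Algorithm

The algorithm learns the support of $p^*$ and then lets a ladder find the weights. It takes two sequences satisfying, for $\ell\ge1$,

$$1\le\sigma_\ell\le\sigma_{\ell+1}\le2\sigma_\ell,\qquad\kappa_\ell\ge12\varepsilon_\ell,\qquad\kappa_\ell-\kappa_{\ell+1}\ge7\varepsilon_\ell. \tag{2}$$

TL-NS uses $\sigma_\ell=1$ and $\kappa_\ell=12\varepsilon_\ell$. The lemmas below hold for every choice satisfying (2). The other parameters are as follows.

| Parameter | Role |
|---|---|
| $\varepsilon_\ell=\gamma\,8^{-\ell-1}$ | precision in phase $\ell$ |
| $Q_\ell=\lceil8\Lambda/(\gamma\varepsilon_\ell)\rceil$ | allowance for starting a ladder |
| $\rho_\ell=6\varepsilon_\ell/\gamma$ | weight given to $\mathcal N$ while learning |
| $g_\ell=25\sigma_\ell\varepsilon_\ell/\gamma$ | separation between loads |
| $B_\ell=5ng_\ell$ | bonus, with $B_{\ell+1}\le B_\ell/4$ |
| $K_\ell=\lceil\log_2(1/\varepsilon_{\ell+1})\rceil$ | number of weight scales |
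| $m_\ell=H^2\Lambda/\varepsilon_{\ell+1}^2$, $\ L_\ell=\lceil32m_\ell\rceil$ | sample size and slot length |
| $M_\ell=2dK_\ell L_\ell$ | phase length |

These values give

$$Q_\ell/L_\ell\le\varepsilon_\ell/(200\gamma). \tag{3}$$

**Phases and slots.** The first half of phase $\ell\ge0$ consists of *exploration slots* of length $L_\ell$, one for each pair $(j,k)$ with $1\le j\le d$ and $0\le k<K_\ell$. Slot $(j,k)$ averages the first $\lceil2^{-k}m_\ell\rceil$ values of $Y_j$ that it sees, giving $\hat q_{j,k}$. If it sees fewer, this estimate is unavailable.

The second half of the phase is the *decision slot*. The last phase that fits in $T$ tasks adds all leftover tasks to its decision slot. If phases 0 and 1 do not both fit, the algorithm uses $\mathcal N$ throughout.

**Options.** An *option* is a distribution $\pi$ on one or two sets, with weights that are multiples of $1/T$. A set $S$ has *scale* $k$ in $\pi$ if $2^{-k-1}<\pi_S\le2^{-k}$. In that case $\pi$ *needs* $(j,k)$ for every $j\in J(S)$.

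In phase $\ell\ge1$, the option estimates such a set by $\hat f_S=f_S(\hat q_{\cdot,k})$, using the data of phase $\ell-1$. If $k\ge K_{\ell-1}$, it sets $\hat f_S=0$.

- The option *passes* if $\sum_S\pi_S\hat f_S-\alpha$ is at most $3\varepsilon_\ell$ and, when it has two sets, at least $-3\varepsilon_\ell$.
- It is *firm* if $\pi_a(\alpha-\hat f_a)\ge\kappa_\ell$ for some set $a$ in its support.

**Items.** Given a collection $\mathcal O_\ell$ of options, we form two kinds of *item*.

- A *single* is a firm option $\pi$. Its load vector is $y=x(\pi)$ and its score is $c\cdot y$.
- A *duel* is a pair $(\pi,\pi')$ with different supports, or a pair $(\pi,\pi)$ with $\pi$ not firm. Its distribution is $(\pi+\pi')/2$ and its score is $c\cdot y-B_\ell$. Writing $x=x(\pi)$ and $x'=x(\pi')$, its load vector is

$$y_i=\begin{cases}(x_i+x_i')/2&\text{if }|x_i-x_i'|\ge2g_\ell,\\ \min\{1,\max(x_i,x_i')+g_\ell\}&\text{otherwise.}\end{cases}$$

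Thus every duel satisfies

$$0\le y_i-\tfrac{x_i+x_i'}2\le2g_\ell,\qquad\text{and}\qquad y_i=1\ \text{ or }\ \min\{|y_i-x_i|,|y_i-x_i'|\}\ge g_\ell. \tag{4}$$

The second property will be used for truthfulness.

**Running a slot.** Suppose a slot of length $L$ is given a distribution $\pi$ and a load vector $y\ge x(\pi)$. It starts a fresh ladder with $(1-\rho_\ell)\pi+\rho_\ell\mathcal N$ at every positive level. When the draw comes from $\pi$, extra workers are hired at random so that each $i$ is hired with probability $y_i$. Once $L-Q_\ell$ tasks have occurred at positive levels, everybody is hired for the rest of the slot. The output label always comes from the ladder's set, so extra hiring does not affect the errors.

> **Algorithm 1: Token Ladder (TL)**
>
> 1. In phase 0, use $\mathcal N$. Let $\mathcal O_0$ contain all options.
> 2. In each phase $\ell\ge1$:
>    - Let $\mathcal O_\ell$ contain the options of $\mathcal O_{\ell-1}$ whose estimates are available and which pass. If it is empty, use $\mathcal N$ until the end.
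>    - Find the item of least score.
>    - If it is a single, **commit**: run $\mathrm{Lad}(a,b,\varepsilon_\ell)$ on all remaining tasks. Here $a$ is the set that makes the option firm, and $b$ is its other set, or $b=a$ if it has only one.
>    - Otherwise, run that duel in the decision slot. In exploration slot $(j,k)$, run the option $\pi\in\mathcal O_\ell$ minimizing $C(\pi)-B_\ell\mathbf 1\{\pi\text{ needs }(j,k)\}$, with $y=x(\pi)$.
>
> Ties are broken by a fixed order that does not depend on $c$.

**Corollary 4.1.** *TL is assured for every cost vector.*

**Proof.** Each task either uses $\mathcal N$ by a decision made at the start of a phase, or belongs to a ladder. Condition on the whole history up to the start of that ladder. The ladder is then fixed, and its coins and tasks are fresh, so Theorem 4.1 applies. Averaging over that history, given the error record, proves (A). ∎

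This proof does not use the accuracy of any estimate.

### 4.3 Regret Analysis of TL-NS

Attach to each exploration slot $(j,k)$ of each phase $\ell$ an independent list of $\lceil2^{-k}m_\ell\rceil$ i.i.d. copies of $Y_j$. Whether $Y_j$ is seen is decided before each task, so we may regard the recorded values as an initial part of this list. The law of the lists does not depend on $c$.

The *ideal run* makes its selections from the complete lists, as though all estimates were available. Its collections of options and items do not depend on $c$. From now on $\mathcal O_\ell$ refers to the ideal run, and $V_\ell=\min_{\pi\in\mathcal O_\ell}C(\pi)$.

Call the lists *accurate* if the mean of list $(j,k)$ in phase $\ell$ is always within $2^k\varepsilon_{\ell+1}/H$ of $q_j$. By Hoeffding's inequality this fails with probability at most $T\delta$. With accurate lists, $\pi_S|\hat f_S-f_S|\le\varepsilon_\ell$ in phase $\ell$. Hence every $\pi\in\mathcal O_\ell$ satisfies

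$$f(\pi)\le\alpha+5\varepsilon_\ell,\qquad\text{and}\qquad|f(\pi)-\alpha|\le5\varepsilon_\ell\ \text{ if $\pi$ has two sets.} \tag{5}$$

Let $\pi^\circ$ be $p^*$ with the weight of $b$, if present, rounded up to a multiple of $1/T$. Optimality gives $C(b)\le C(a)$, so $C(\pi^\circ)\le\mathrm{OPT}$. Since $1/T\le\varepsilon_\ell$ in every phase that fits, $\pi^\circ$ always passes. Together with (1) and (5), this gives

$$\mathrm{OPT}-B_\ell/25\le V_\ell\le\mathrm{OPT}. \tag{6}$$

By (5), the positive levels of a slot have error at most $\alpha+5\varepsilon_\ell-\rho_\ell\gamma=\alpha-\varepsilon_\ell$. By Lemma 4.1, except with probability $5T\delta$, the slot makes all of its $L-Q_\ell$ planned draws and hires everybody on the other $Q_\ell$ tasks. So the expected load of $i$ in the slot is within $5T^2\delta$ of

$$Q_\ell+(L-Q_\ell)\big(\rho_\ell+(1-\rho_\ell)y_i\big). \tag{7}$$

**Lemma 4.2.** *With probability at least $1-7T^2\delta$, the lists are accurate and TL makes the same selections as the ideal run. Every selection in phase $\ell$ then has $c\cdot y\le\mathrm{OPT}+B_\ell$.*

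**Proof.** Assume accurate lists. An exploration winner costs at most $V_\ell+B_\ell$. The cheapest option yields an item of score at most $V_\ell$, either as a single or as a duel with itself. So the winning item has $c\cdot y\le V_\ell+B_\ell$, and each of its options costs at most $V_\ell+2B_\ell$.

The actual collection is a subset of $\mathcal O_\ell$. It therefore suffices to show, by induction, that it contains every option of $\mathcal O_\ell$ costing at most $V_\ell+2B_\ell$. Phase 0 fills all its lists, which settles $\ell=1$.

Let $\pi\in\mathcal O_{\ell+1}$ cost at most $V_{\ell+1}+2B_{\ell+1}$. By (6), this is less than $V_\ell+B_\ell$. So $\pi$ was present in phase $\ell$. In every slot $(j,k)$ that $\pi$ needs, its score was below $V_\ell$, and hence the winner also needs $(j,k)$.

Such a slot plans at least $L_\ell/2$ draws, each showing $Y_j$ with probability at least $2^{-k-2}$. The expected number of these observations is at least $4\cdot2^{-k}m_\ell$. By a Chernoff bound, they fail to fill the list with probability at most $e^{-2^{-k}m_\ell/2}\le\delta$.

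There are at most $T$ slots, so the total failure probability is at most $T\delta+T(5T\delta+\delta)\le7T^2\delta$. ∎

**Lemma 4.3.** *Assume accurate lists. Suppose that a single $\pi$ with support $v$ attains the least score in phase $\ell$, possibly with ties.*

1. *Every option in $\mathcal O_\ell$ with another support costs at least $C(\pi)+\frac65B_\ell$. Moreover, $v=\operatorname{supp}p^*$.*
2. *We have $f_a\le\alpha-\kappa_\ell/2$. If $v$ has two sets, then $f_b\ge\alpha+\kappa_\ell/2$ and both weights of $p^*$ are at least $\kappa_\ell/2$. Every $\pi'\in\mathcal O_\ell$ with support $v$ has $\|x(\pi')-x(p^*)\|_\infty\le5\varepsilon_\ell/\kappa_\ell$.*
3. *In phase $\ell+1$, if it exists, every item of least score is a single with support $v$.*

**Proof.** (1) Let $\pi'$ have another support. By (4), the duel $(\pi,\pi')$ has score at most $\frac12(C(\pi)+C(\pi'))-\frac35B_\ell$. This must be at least $C(\pi)$, which gives the first claim.

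By (6), such options cost more than $\mathrm{OPT}+B_\ell$. So $\pi^\circ$ has support $v$. Its support differs from that of $p^*$ only if rounding leaves just the unsafe set $b$. That option is not firm, so this case does not occur.

(2) Firmness gives $\pi_a(\alpha-f_a)\ge\kappa_\ell-\varepsilon_\ell$, which settles the case of one set. With two sets, (5) gives $\pi_b(f_b-\alpha)\ge\kappa_\ell-6\varepsilon_\ell\ge\kappa_\ell/2$. In particular $f_b-f_a\ge\kappa_\ell$. For every $\pi'\in\mathcal O_\ell$ with support $v$, (5) also gives

$$|\pi'_a-p_a^*|\,(f_b-f_a)\le5\varepsilon_\ell. \tag{8}$$

This proves the bound on $x(\pi')$. Taking $\pi'=\pi$ shows that $p_b^*(f_b-\alpha)=p_a^*(\alpha-f_a)\ge\kappa_\ell-6\varepsilon_\ell$, which bounds the weights.

(3) Let $\pi'\in\mathcal O_{\ell+1}$ have support $v$. By (8) in phase $\ell+1$, or directly if $v$ is one set,

$$\pi'_a(\alpha-\hat f_a)\ge\kappa_\ell-6\varepsilon_\ell-6\varepsilon_{\ell+1}\ge\kappa_{\ell+1}.$$

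So $\pi'$ is firm. Every duel in phase $\ell+1$ therefore contains an option with another support. Its score exceeds

$$\mathrm{OPT}+\tfrac12(B_\ell-B_{\ell+1}/25)-B_{\ell+1}>\mathrm{OPT}.$$

Singles with another support also score above $\mathrm{OPT}$. The single $\pi^\circ$ scores at most $\mathrm{OPT}$. ∎

**Lemma 4.4.** *Let $\ell^*$ be the last phase, or 1 if phase 1 does not fit. On a regular instance, replace it by the first phase with $B_\ell\le\Gamma/8$ and $\kappa_\ell\le u/4$, if that is earlier. Then*

$$\mathcal R=O\Big(\sum_{\ell=1}^{\ell^*}B_\ell\min\{M_\ell,T\}\Big).$$

**Proof.** We first show that, with accurate lists, a single wins whenever the two inequalities hold. They imply $\varepsilon_\ell\le u/1000$, so $\pi^\circ$ has support $v=\operatorname{supp}p^*$. Also $p_a^*(\alpha-f_a)\ge u/2$. As in (8), every option in $\mathcal O_\ell$ with support $v$ has $\pi_a(\alpha-\hat f_a)\ge u/2-6\varepsilon_\ell$, and so is firm.

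Consider an option in $\mathcal O_\ell$ with another support. If it uses a set outside $v$, then (5) forces a weight of at least $u-5\varepsilon_\ell\ge u/2$ outside $v$. Otherwise $v$ has two sets and the option is $a$ alone, since $b$ alone violates (5). In both cases, (1) shows that it costs at least $\mathrm{OPT}+\Gamma/2-B_\ell/25$.

Every duel thus scores at least $\mathrm{OPT}+\Gamma/4-\frac{26}{25}B_\ell>\mathrm{OPT}$, and loses to $\pi^\circ$.

We now add up the regret.

- Phase 0, or the whole run if phase 1 does not fit, contributes $O(B_1\min\{M_1,T\})$, since $B_1\ge n$.
- By (3), (7) and Lemma 4.2, a slot of length $L$ contributes at most $2B_\ell L$. Phase $\ell$ has $O(M_\ell)$ tasks, including any leftovers.
- By Lemmas 4.1 and 4.3, committing in phase $\ell$ contributes at most $3nQ_\ell\le B_\ell M_\ell$.
- The failure events contribute $O(nT^3\delta)=O(1)$. ∎

**Theorem 4.2.** *TL-NS is assured. On every admissible instance, $\mathcal R=\tilde O(nH\sqrt{dT}/\gamma)$. On every regular admissible instance,*

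$$\mathcal R=O\Big(\frac{n^2dH^2}{\gamma^2\,\Gamma}\,\ln\frac{2n}{\gamma\Gamma}\,\ln\frac{2nT}{\gamma}\Big).$$

*Here $\tilde O$ hides powers of $\ln(2nT/\gamma)$.*

**Proof.** Assurance is Corollary 4.1. We have

$$B_\ell=\Theta(n\sigma_\ell8^{-\ell}),\qquad M_\ell=\Theta(dH^2K_\ell\Lambda\,64^\ell/\gamma^2). \tag{9}$$

For the first bound, use $\min\{M_\ell,T\}\le\sqrt{M_\ell T}$ in Lemma 4.4 and sum over $O(\log T)$ phases. For the second, $B_\ell M_\ell$ grows geometrically and $8^{\ell^*}=O(n/\Gamma)$. ∎

## 5 Strategic Version

### 5.1 The Model

Each worker submits a bid $\hat c_i\in[0,1]$ before the first task. Her utility is her total payment minus $c_i$ times her load. As in [1], she cannot alter her quality.

**Definition 5.1 (Truthful in expectation).** On every admissible instance, and for all bids of the others, bidding $c_i$ maximizes worker $i$'s expected utility. The expectation is over the tasks and the mechanism's coins.

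**Definition 5.2 (Ex-post individually rational).** A worker who bids her cost has nonnegative utility in every outcome.

### 5.2 The TL-S Algorithm

TL-S uses

$$\sigma_\ell=\ell,\qquad\kappa_\ell=1/\ell .$$

These satisfy (2). They also satisfy $\kappa_\ell\ge2g_\ell$, because $8^{\ell+1}\ge50\ell^2$. One task is treated separately. We number it 0 and let $T$ count the rest.

> **Algorithm 2: TL-S**
>
> 1. Let $\beta=1/(2nT)$ and $w_i=1-\hat c_i$. Independently for each worker, with probability $\beta$, *resample*: set $\bar c_i=1-w_i\xi_i^{1/(1-\beta)}$, with $\xi_i$ uniform on $[0,1]$. Otherwise set $\bar c_i=\hat c_i$.
> 2. On task 0, use $\mathcal N$ with probability $1-\gamma$. Otherwise guess the label, and hire each $i$ with probability $1-\bar c_i$.
> 3. Run TL on the other tasks with costs $\tilde c_i=(1-1/T)\bar c_i+\xi_i'/T$, where the $\xi_i'$ are independent and uniform on $[0,1]$.
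> 4. Pay worker $i$ the amount $\hat c_i$ per task. If she was resampled, add $w_i/\beta$ per task.

Steps 1 and 4 are the transformation of [18].

### 5.3 Analysis of TL-S

For accurate lists, define the *ideal load* $I_i(c)$ as follows. Add up the length of phase 0, the value (7) for each slot of the ideal run before commitment, and the expected load of $i$ in the final ladder. If phase 1 does not fit, set $I_i(c)=T$.

**Lemma 5.1.** *Fix accurate lists and $c_{-i}$. Outside a finite set of points, $I_i$ is nonincreasing in $c_i$.*

**Proof.** Each selection of the ideal run minimizes over a fixed finite family of affine functions of $c_i$, whose slopes are the loads $y_i$. So $I_i$ is a step function. We compare its values just to the left and right of a point $z$.

In each selection, the left and right winners both attain the minimum at $z$. If they differ, the left winner has strictly larger $y_i$. Indeed, equal slopes would make the two functions identical, and the fixed tie-breaking order would pick the same winner.

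Formula (7) increases with $y_i$. So in every phase before either side commits, the left side has at least the load of the right side. If neither side commits, we are done.

Otherwise, let $\ell$ be the first phase in which one side commits. Let $\pi$ be its single and $v$ the support of $\pi$. Lemma 4.3 applies at $z$. If both sides commit in phase $\ell$, part 1 of that lemma shows that they run the same ladder.

It remains to consider the case where the other side selects a duel with load vector $y$. Then $y_i\ne x_i(\pi)$. Put

$$x^*=x_i(p^*),\qquad\tau=\frac{\varepsilon_\ell}{\gamma\kappa_\ell},\qquad\text{so that } g_\ell=25\tau .$$

By Lemma 4.3(2), every option in $\mathcal O_\ell$ with support $v$ has load within $5\tau$ of $x^*$.

*The duel's load is far from $x^*$.* The duel contains an option with support $v$. Otherwise its score at $z$ would be at least $C(\pi)+B_\ell/5$, and it could not tie with $\pi$. If $y_i<1$, then (4) gives $|y_i-x^*|\ge g_\ell-5\tau$. If $y_i=1$, then $x_i(\pi)<1$, so $i$ is missing from a set of $v$. Lemma 4.3(2) then gives $x^*\le1-\kappa_\ell/2\le1-g_\ell$. In both cases

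$$|y_i-x^*|\ge20\tau,$$

and $y_i-x^*$ has the sign of $y_i-x_i(\pi)$.

*All other loads are close to $x^*$.* Let $L'$ be the length of the decision slot. It is at least the total length of the exploration slots in the phase. Consider the side that selects the duel.

- By Lemma 4.3(1), options with another support cost more than $C(\pi)+B_\ell$ at $z$. So every exploration winner has support $v$, and its load is within $5\tau$ of $x^*$.
- By (3), formula (7) differs from the slot length times its target load by at most $\rho_\ell+Q_\ell/L_\ell\le6.01\tau$ per task.
- By Lemma 4.3(3), this side commits to $v$ in phase $\ell+1$, if any tasks remain.

By Lemma 4.1, the final ladders of the two sides deviate from the rate $x^*$ by a total of at most

$$5(Q_\ell+Q_{\ell+1})/\kappa_\ell\le45Q_\ell/\kappa_\ell\le\tau L'/4 .$$

*Conclusion.* From phase $\ell$ onward, the load on the duel's side minus the load on the single's side is $L'(y_i-x^*)$, up to an error of at most

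$$(5+2\cdot6.01+0.25)\,\tau L'<18\tau L'.$$

The difference therefore has the sign of $y_i-x_i(\pi)$. The side with the larger slope has the larger load, and that is the left side. ∎

**Theorem 5.1.** *On every admissible instance, the expected load of worker $i$ in steps 2 and 3 is nonincreasing in $\bar c_i$, for every $\bar c_{-i}$.*

**Proof.** Write the expected load of $i$ under TL as

$$\mathbb E\big[I_i(c)\,\mathbf 1\{\text{lists accurate}\}\big]+e(c).$$

To bound $e$, condition on the past at the start of each slot and of the final ladder. The approximation (7) contributes at most $5T^3\delta$ in total. The failure event of Lemma 4.2 enters three times: for slots whose options violate (5), for slots whose selection is not the ideal one, and for the final ladder. Each time it contributes at most $7T^3\delta$. So $|e(c)|\le30T^3\delta$ for every $c$.

Now average over the perturbation in step 3. The law of the lists does not depend on $c$, so by Lemma 5.1 the first term becomes nonincreasing in $\bar c_i$. The second term is averaged over an interval of length $1/T$. It becomes Lipschitz in $\bar c_i$ with constant $60T^4\delta\le\gamma$.

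Task 0 adds the expected load $1-\gamma\bar c_i$. Its slope $-\gamma$ offsets any increase of the second term. ∎

**Theorem 5.2.** *On every admissible instance, TL-S has the following properties.*

1. *It satisfies (A), whatever the bids.*
2. *It is truthful in expectation and ex-post individually rational.*
3. *Under truthful bids, $\mathcal R=\tilde O(nH\sqrt{dT}/\gamma)$.*
4. *Under truthful bids, if the instance is regular, then for all large $T$,*

$$\mathcal R\le\operatorname{poly}(n,d,H,1/\gamma,1/\Gamma)\,e^{O(1/u)}\ln T .$$

**Proof.** (1) Task 0 has error probability at most $(1-\gamma)(\alpha-\gamma)+\gamma\le\alpha$. For the other tasks, condition on task 0 and on $\tilde c$, and apply Corollary 4.1.

(2) A truthful worker is paid at least her cost for every task, which gives individual rationality.

For truthfulness we recall the argument of [18]. Fix the other bids. Let $A(w)$ be worker $i$'s expected load given $\bar c_i=1-w$. It is nondecreasing by Theorem 5.1. If she bids $1-w$, her expected payment beyond her bid is

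$$G(w)=w\,\mathbb E\,A\big(w\xi^{1/(1-\beta)}\big)=(1-\beta)w^\beta\int_0^wA(s)s^{-\beta}\,ds .$$

Her expected load is $\bar A(w)=(1-\beta)A(w)+\beta\,\mathbb EA(w\xi^{1/(1-\beta)})$, which is nondecreasing. Differentiating the formula for $G$ shows that $G(w)=\int_0^w\bar A(s)\,ds$.

If her cost is $1-w$ and she bids $1-w'$, her expected utility is

$$G(w')+(w-w')\bar A(w')\le G(w).$$

The right side is her utility from bidding truthfully.

(3, 4) Some bid is resampled with probability at most $1/(2T)$. Otherwise $\|\tilde c-c\|_\infty\le1/T$. So resampling, perturbation and task 0 add only $O(n)$ to the regret of TL at $\tilde c$.

Part 3 now follows from Lemma 4.4 and (9), as in Theorem 4.2, because $\sigma_\ell=O(\log T)$.

On a regular instance and for large $T$, every such $\tilde c$ has the same optimum and a gap of at least $\Gamma/2$. Hence $\ell^*=O(\ln(2n/\Gamma)+1/u)$. Lemma 4.4 and (9) give part 4. ∎

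By Theorem 3.1(b), the order $\log T$ is optimal on the instances described there, even when costs are public.

*Remark (1).* The factor $e^{O(1/u)}$ can be traded against the worst case. Take $\sigma_\ell=1/\kappa_\ell=2^{\ell-1}$. This satisfies (2) and $\kappa_\ell\ge2g_\ell$, so parts 1 and 2 are unchanged. Lemma 4.4 then gives a polynomial constant in part 4, and a dependence $\tilde O(T^{2/3})$ on the horizon in part 3.

*Remark (2).* A known margin cannot simply be dropped. Take three identical independent workers whose majority has error exactly $\alpha<1/2$, so that every smaller set is unsafe. An algorithm satisfying (A) whenever $f_{\mathcal N}<\alpha$ also satisfies it here, by continuity. It must then use $\mathcal N$ almost surely. By absolute continuity, it does so for all qualities.

## 6 Practical Aspects and an Illustrative Example

Take three independent workers with $q=(0.95,0.7,0.6)$ and $c=(1,0.1,0.2)$. Allow all subsets, with majority voting and random tie-breaking. Let $\alpha=0.2$ and $\gamma=0.05$. The whole pool has error $0.143$, so the instance is admissible.

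The cheapest safe set is $\{1\}$, at cost 1. The unique optimum uses $\{1\}$ with probability $0.4$ and $\{2\}$ with probability $0.6$, at cost $0.46$. Raising $q_3$ to $0.95$ gives a regular instance with optimum $2/15$. Both parts of Theorem 3.1 therefore apply.

| Method | Expected total cost |
|---|---|
| Best fixed safe set, the benchmark of [1] | $T$ |
| Any $(1/T)$-certifying algorithm | $0.46\,T+\Omega(\sqrt T)$ |
| TL-S | $0.46\,T+\Theta(\log T)$ |

The final ladder needs only a counter, a coin and the error bit. The learning stage is heavier. It takes time polynomial in $n$, $d$, $|\mathcal F|$ and $T$, given evaluations of $f_S$, and so is exponential in $n$ when all subsets are allowed. Its constants are large and have not been optimized. As in [18], the payments include rare large bonuses. As in [1], regret measures the workers' total cost and not the payments.

## 7 Summary and Future Work

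With i.i.d. tasks, revealed labels and a known margin, a requester can keep an exact accuracy promise on every task while learning qualities and eliciting costs. On regular instances, the total cost exceeds that of the fully informed randomized policy by $O(\log T)$. Certifying the hiring rule in every round can instead cost $\Omega(\sqrt T)$.

Three questions remain open. Can (A) and logarithmic regret be combined with truthfulness for every realization of the answers? Can one truthful mechanism have both the $\tilde O(\sqrt T)$ bound and a polynomial constant in front of $\log T$? Does the ladder extend to several simultaneous promises, such as separate bounds on false positives and false negatives?
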